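\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Convergence Proof for Memory-Reduced Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit differentiation lets a meta-learning algorithm estimate hypergradients without storing lower-level trajectories. For one such algorithm, Yang, Ma and Yu state an $\mathcal{O}(1/T)+\mathcal{O}(1/B)$ bound on the mean squared gradient after $T$ iterations with $B$ tasks per batch. We show that this statement is false as printed, for two independent reasons, and give a short proof of a corrected version. The Lipschitz assumptions are imposed on each task, and the inner loops are given length of order $\log B$. Neither correction can be omitted. The proof rests on one fact: the whole inner computation, conjugate gradients included, contracts toward its solution in a fixed norm. A single scalar recursion then gives the bound. If the tasks form a finite pool and each keeps its own warm start, the same argument gives the stated rate for inner loops of any length. It also proves the deterministic theorem of Yang, Ma and Yu without its conditions on the loop lengths.
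\end{abstract}

\section{Introduction}
Optimization-based meta-learning trains a shared parameter so that a small task-specific model, fitted on top of it, performs well on new tasks. This is a bilevel problem with one lower-level problem per task. Backpropagating through the lower-level solver takes memory proportional to its number of steps. The algorithm of \citet{YMY} avoids this cost. For each of $B$ sampled tasks it takes $K$ gradient steps on the lower-level problem and $N$ conjugate gradient (CG) steps on a linear system, warm-starting both solvers. The main theorem of that paper, its Theorem~1, asserts that the meta-objective $F$ satisfies
\begin{equation}\label{claim}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta_t)\|^2\le \mathcal{O}\Big(\frac1T\Big)+\mathcal{O}\Big(\frac1B\Big)
\end{equation}
for small constant stepsizes, once $K$ and $N$ exceed thresholds that are independent of $T$ and $B$.

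The original argument passes through five lemmas and a potential function that couples two error recursions. Our aim is a simpler proof. The printed statement cannot be proved, because it has counterexamples with two tasks and scalar parameters. We therefore prove \eqref{claim} after making one correction for each counterexample.

\subsection{Contributions}
\quad 1. Under taskwise Lipschitz assumptions, we bound the left side of \eqref{claim} by $\mathcal{O}(1/T+1/B+\rho^2)$ for the unmodified algorithm and all $K,N\ge1$, where $\rho$ decays geometrically as $K$ and $N$ grow (Theorem~\ref{thm1}). Inner loops of length $\mathcal{O}(\log B)$ thus give \eqref{claim}.

2. The proof follows one error through one recursion and needs no potential function. Apart from calculus and elementary probability, it uses only the orthogonality relations of CG.

3. For a finite pool of tasks that keep their own warm starts, the same proof gives \eqref{claim} for all $K,N\ge1$. It also gives the deterministic Theorem~2 of \citet{YMY} under that theorem's assumptions, again for all $K,N\ge1$ (Theorem~\ref{thm2}).

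4. We show that the term $\rho^2$ is attained up to a constant factor (Proposition~\ref{prop1}), and that Lipschitz assumptions on the averaged losses do not suffice, however long the inner loops are (Proposition~\ref{prop2}).

\subsection{Related Work}
\citet{GW} established the basic regularity estimates for bilevel problems with a strongly convex lower level. Our Lemma~\ref{lem:reg} reproves a qualitative form of them. \citet{JYL} analyzed warm-started gradient descent and CG for a deterministic problem with condition number $\kappa$, taking $K$ at least of order $\kappa$ and $N$ at least of order $\sqrt\kappa$. \citet{JLLY} allowed short loops by controlling the two inner errors jointly, with gradient steps in place of CG. Closest to our argument is the single-loop analysis of \citet{Zhou}, which also uses gradient steps. It works with a weighted sum of unsquared errors, as we do, and proceeds through four error estimates and an unrolled recursion. These papers track the dependence on $\kappa$, which is not part of \eqref{claim} and which we do not optimize. Our way of summing the recursion is a standard small-gain estimate; see \citet{LPCW} and \citet{SV} for small-gain and tracking arguments in bilevel optimization.

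\citet{GPS} obtained a simple analysis by discarding warm starts and assuming a uniform bound on the distance from the inner initialization to the solution. They also explained why warm starts are poorly suited to resampled tasks. Proposition~\ref{prop1} turns that observation into a lower bound for the present algorithm. Keeping a state for each task and updating only the sampled ones appears in \citet{Guo}. Finally, the decrease of the Euclidean error at every CG step is due to \citet[Theorem~6:3]{HS}. This property is what lets us treat CG like any other contraction.

\section{Preliminaries}
\paragraph{Notations} The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The meta-parameter is $\theta\in\R^p$ and the task parameter is $\phi\in\R^q$. For a task $\tau$ with validation loss $f_\tau$ and training loss $g_\tau$, put $H_\tau=\nabla_\phi^2g_\tau\in\R^{q\times q}$ and $J_\tau=\nabla^2_{\theta\phi}g_\tau\in\R^{p\times q}$.

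\subsection{Meta-Learning}
Given a distribution $\cP$ on tasks, the problem is to minimize
\[
F(\theta)=\E_{\tau\sim\cP}F_\tau(\theta),\qquad F_\tau(\theta)=f_\tau(\theta,\phi_\tau^*(\theta)),\qquad \phi^*_\tau(\theta)=\operatorname*{argmin}_{\phi}g_\tau(\theta,\phi).
\]

\begin{assumption}\label{a1}
Each $g_\tau$ is $\mu$-strongly convex in $\phi$, and $F$ is finite and bounded below.
\end{assumption}
\begin{assumption}\label{a2}
The maps $f_\tau,\nabla f_\tau,\nabla g_\tau,J_\tau,H_\tau$ have Lipschitz constants $l_{f,0},l_f,l_g,l_{g,1},l_{g,2}$ that do not depend on $\tau$.
\end{assumption}
\begin{assumption}\label{a3}
With $g=\E_\tau g_\tau$, the vector $\nabla_\phi g_\tau(\theta,\phi)$ has mean $\nabla_\phi g(\theta,\phi)$ and variance at most $\sigma^2$ for all $(\theta,\phi)$.
\end{assumption}

\begin{remark}
Only Assumption~\ref{a2} goes beyond the setting of the original Theorem~1. \citet{YMY} make it for their deterministic theorem, but their stochastic theorem imposes it only on $\E_\tau f_\tau$ and $\E_\tau g_\tau$, together with bounded variances of $\nabla f_\tau$, $H_\tau$ and $J_\tau$. They state our Assumption~\ref{a3} in the paragraph following their Assumption~2 and use it in their Lemma~4. The lower bound on $F$ enters their final estimate through $\inf F$.
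\end{remark}

\subsection{Main Challenges in the Analysis}
There are two difficulties. First, the usual CG estimate is stated in the norm of the current Hessian, which changes at every outer iteration. Converting between norms costs a factor that only a large $N$ can absorb. We avoid the conversion by estimating the Euclidean error directly.

Second, a warm start is inherited from a different task. Its error stays bounded but need not become small, and the resulting bias does not average out over the batch. The original proof loses this term: its Lemma~3 assigns mean squared error $\mathcal{O}(1/B)$ to the hypergradient formula at an inexact lower-level point, and its Section~B.2 treats the estimator as unbiased.

\section{Methodology}
\subsection{Hypergradient Estimation}
Call a pair $z=(\phi,v)\in\R^q\times\R^q$ a \emph{state}, and define
\[
V_\tau(\theta,\phi)=H_\tau(\theta,\phi)^{-1}\nabla_\phi f_\tau(\theta,\phi),\qquad
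G_\tau(\theta,z)=\nabla_\theta f_\tau(\theta,\phi)-J_\tau(\theta,\phi)v .
\]
The exact state is $z_\tau^*(\theta)=\big(\phi_\tau^*(\theta),V_\tau(\theta,\phi_\tau^*(\theta))\big)$. Implicit differentiation gives
\begin{equation}\label{hyper}
\nabla F_\tau(\theta)=G_\tau(\theta,z^*_\tau(\theta)).
\end{equation}

\subsection{The Memory-Reduced Algorithm}
The inner computation maps a state $z=(\phi,v)$ to a state $S_\tau(\theta,z)=(\phi^+,v^+)$ in two stages.
\begin{enumerate}
\item Starting at $\phi$, take $K$ gradient steps of size $\lambda_\phi$ on $g_\tau(\theta,\cdot)$ to obtain $\phi^+$.
\item Starting at $v$, take $N$ CG steps on $H_\tau(\theta,\phi^+)u=\nabla_\phi f_\tau(\theta,\phi^+)$ to obtain $v^+$. Stop early if the residual vanishes.
\end{enumerate}
Algorithm~1 of \citet{YMY} keeps one state for each position $i=1,\dots,B$ in the batch. At iteration $t$ it draws new independent tasks $\tau_{i,t}\sim\cP$ and sets
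\begin{equation}\label{alg}
z_{i,t+1}=S_{\tau_{i,t}}(\theta_t,z_{i,t}),\qquad
d_t=\frac1B\sum_{i=1}^BG_{\tau_{i,t}}(\theta_t,z_{i,t+1}),\qquad
\theta_{t+1}=\theta_t-\lambda_\theta d_t .
\end{equation}
The initial values $\theta_0$ and $z_{i,0}$ may be random. They are independent of the sampled tasks, and their second moments are bounded uniformly in $i$ and $B$.

We fix $0<\lambda_\phi\le1/l_g$ throughout.\footnote{Lemma~4 of \citet{YMY} prints the condition $\lambda_\phi\le3\mu/l_g^2$. The inequality deduced from it requires $\lambda_\phi\le\mu/(3l_g^2)$, which lies in our range.} With $\kappa=l_g/\mu$ and $\gamma=\mu\lambda_\phi$, put
\[
\alpha=(1-\gamma)^K,\qquad \beta=(1-1/\kappa)^{N/2},\qquad \rho=\max\{(1+\gamma)\alpha,\ \beta\}.
\]
For all $K,N\ge1$ we have $\rho\le\bar\rho:=\max\{1-\gamma^2,\sqrt{1-1/\kappa}\}<1$.

\section{Convergence Analysis}
In this section $\bar\lambda$ and $C$ are positive constants that depend only on the problem, on $\lambda_\phi$, and on the initial second moments. They do not depend on $T,B,K,N$ or $\lambda_\theta$. The proofs are in Appendix~\ref{app:proof}.

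\begin{theorem}\label{thm1}
Under Assumptions~\ref{a1}--\ref{a3}, there are $\bar\lambda$ and $C$ such that, for $0<\lambda_\theta\le\bar\lambda$ and all $T,B,K,N\ge1$, the iterates \eqref{alg} satisfy
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta_t)\|^2\le C\Big(\frac1{\lambda_\theta T}+\frac1B+\rho^2\Big).
\]
In particular, \eqref{claim} holds whenever $K\ge K_0:=\frac{\log(4B)}{2\gamma}$ and $N\ge N_0:=\kappa\log B$.
\end{theorem}

The thresholds are independent of $T$, as in the original statement, but they grow with $B$. Proposition~\ref{prop1} shows that the growth of $K_0$ has the right order. We say that the algorithm reaches an \emph{$\epsilon$-solution} if the left side of \eqref{claim} is at most $\epsilon$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm1}, an $\epsilon$-solution is reached with $\mathcal{O}(\epsilon^{-1})$ outer iterations and $\mathcal{O}(\epsilon^{-2}\log\epsilon^{-1})$ single-task gradients and matrix-vector products.
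\end{corollary}

The growth with $B$ comes from passing states between different tasks. The original proof treats the index $i$ as naming the same task at consecutive iterations, which suggests a second reading of the algorithm. Suppose that $\cP$ has finite support, and keep a state $z_{\tau,t}$ for each task. Set $z_{\tau,t+1}=S_\tau(\theta_t,z_{\tau,t})$ if $\tau$ is drawn at iteration $t$, and leave the state unchanged otherwise. Let $d_t$ be the average of $G_\tau(\theta_t,z_{\tau,t+1})$ over the $B$ draws. We call this the \emph{stored-state} version. In the \emph{deterministic} version, every state is updated and the average is taken with the weights $\cP(\tau)$.

\begin{theorem}\label{thm2}
Let $\cP$ have finite support. Under Assumptions~\ref{a1} and~\ref{a2}, there are $\bar\lambda$ and $C$ such that, for $0<\lambda_\theta\le\bar\lambda$ and all $T,B,K,N\ge1$, the stored-state version satisfies
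\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta_t)\|^2\le C\Big(\frac1{\lambda_\theta T}+\frac1B\Big).
\]
The deterministic version satisfies the same bound without the term $1/B$.
\end{theorem}

The stored-state version thus attains \eqref{claim} with constant loop lengths. It needs memory for every task, and its constants depend on the smallest task probability.

\section{Counterexamples}\label{sec:ex}
In both examples $p=q=1$, the task $\tau$ is uniform on $\{-1,1\}$, and
\[
g_\tau(\theta,\phi)=\tfrac12(\phi-\tau)^2 .
\]
Thus $\mu=l_g=\sigma=1$ and $\phi_\tau^*=\tau$. Take any $\lambda_\phi\in(0,1)$ and any initial task parameters in $[-1,1]$. The original threshold for $K$ amounts to $\alpha\le1/6$. The proofs are in Appendix~\ref{app:ex}.

\subsection{Inner Loops of Constant Length}
\begin{proposition}\label{prop1}
Let $\chi$ be smooth and compactly supported, with $\chi(\phi)=\phi$ on $[-1,1]$, and let
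\[
f_\tau(\theta,\phi)=-\cos\theta+(1-\tau\chi(\phi))\sin\theta .
\]
Assumptions~\ref{a1}--\ref{a3} hold, as do Assumptions~1 and~2 of \citet{YMY}. For all $K,N\ge1$, $B\ge4$ and $0<\lambda_\theta\le1/2$, the iterates \eqref{alg} satisfy
\[
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E F'(\theta_t)^2\ge\frac{\alpha^2}{6}\ge\frac{\rho^2}{24}.
\]
\end{proposition}
Hence \eqref{claim} forces $\alpha^2=\mathcal{O}(1/B)$, that is, $K=\Omega(\log B)$.

\subsection{Lipschitz Assumptions on Averages}
\begin{proposition}\label{prop2}
Let $\psi$ be smooth and odd, with $\psi=1$ on $[1/2,\infty)$. Let $h$ be $C^1$ and compactly supported, with $h(\theta)=\frac23|\theta|^{3/2}$ on $[-1,1]$. Put
\[
f_\tau(\theta,\phi)=\tau\psi(\phi)h(\theta).
\]
Assumptions~1 and~2 of \citet{YMY} hold. If $\theta_0$ is uniform on $[-1,1]$, $0<\lambda_\theta\le1$ and $\alpha\le1/4$, then the iterates $\theta_t$ do not depend on $B$, $K$ or $N$, and $\sum_{t\ge0}\E F'(\theta_t)^2=\infty$. This holds both for \eqref{alg} and for the stored-state version.
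\end{proposition}
Letting $B\to\infty$ in \eqref{claim} would make this series converge. So \eqref{claim} fails under the original assumptions even if $K$ and $N$ grow with $B$. The example shows that Assumption~\ref{a2} cannot be replaced by its averaged form. We do not claim that each of its five conditions is needed taskwise.

\section{Conclusion}
The convergence of memory-reduced meta-learning follows from a contraction estimate for the inner computation and one recursion for its error. The recursion contains a constant term when warm starts pass between different tasks. This term is the reason that the original theorem needs inner loops of logarithmic length. When each task keeps its own state, one gradient step and one CG step suffice.

\appendix
\section*{Technical Appendices}
\textbf{Outlines}
\begin{itemize}
\item Appendix~\ref{app:not}: Notations
\item Appendix~\ref{app:proof}: Proof of Convergence
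\item Appendix~\ref{app:ex}: Proofs for the Counterexamples
\end{itemize}

\section{Notations}\label{app:not}
We write $\lambda=\lambda_\theta$ and $\Delta=\E F(\theta_0)-\inf F$. States are measured in the norm
\[
\|(\phi,v)\|_w=w\|\phi\|+\|v\|,\qquad w=2c/\gamma,
\]
where $c$ is the constant in Lemma~\ref{lem:reg}(i). For a random vector $X$ we put $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$, using $\|\cdot\|_w$ inside the expectation when $X$ is a state.

\section{Proof of Convergence}\label{app:proof}
\subsection{Technical Lemmas}
Assumptions~\ref{a1} and~\ref{a2} are in force. The first lemma collects the Lipschitz bounds.

\begin{lemma}\label{lem:reg}
There are constants $c,L\ge1$ such that, for every task $\tau$:
\begin{enumerate}
\item[(i)] $V_\tau$ is bounded by $c$ and is $c$-Lipschitz;
\item[(ii)] $z_\tau^*$ and $\nabla F_\tau$ are $L$-Lipschitz, and $\|\nabla F_\tau\|\le L$;
\item[(iii)] $\|G_\tau(\theta,z)-\nabla F_\tau(\theta)\|\le L\|z-z_\tau^*(\theta)\|_w$ for all $\theta$ and $z$.
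\end{enumerate}
Moreover $\nabla F=\E_\tau\nabla F_\tau$, so $\nabla F$ is also $L$-Lipschitz and bounded by $L$.
\end{lemma}
\begin{proof}
We drop $\tau$, as all bounds are uniform in it. The maps $\nabla f$, $J$ and $H^{-1}$ are bounded and Lipschitz. For $H^{-1}$, use $H\succeq\mu I$ and $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. Sums and products preserve this property, so $V$ and $\nabla_\theta f-JV$ have it too. This gives (i).

By the implicit function theorem, $\phi^*$ has derivative $-H^{-1}J^\top$, of norm at most $\kappa$. The chain rule gives \eqref{hyper}, and composition with $\theta\mapsto(\theta,\phi^*(\theta))$ gives (ii). For (iii), suppress $\theta$ and write $z^*=(\phi^*,v^*)$. Then
\[
G(z)-G(z^*)=\big[\nabla_\theta f(\phi)-\nabla_\theta f(\phi^*)\big]-\big[J(\phi)-J(\phi^*)\big]v^*-J(\phi)(v-v^*),
\]
and $v^*$ and $J$ are bounded. The last assertion follows by dominated convergence.
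\end{proof}

The second lemma is a quantitative form of the monotonicity found by \citet{HS}. Recall that CG for $Hu=b$ starts with $p_0=r_0=b-Hv_0$ and, while $r_n\ne0$, sets
\[
\eta_n=\frac{\|r_n\|^2}{p_n^\top Hp_n},\quad v_{n+1}=v_n+\eta_np_n,\quad r_{n+1}=b-Hv_{n+1},\quad p_{n+1}=r_{n+1}+\frac{\|r_{n+1}\|^2}{\|r_n\|^2}\,p_n .
\]
For positive definite $H$, the iterates satisfy the classical relations $r_i^\top r_j=p_i^\top Hp_j=0$ for $i\ne j$ \citep{HS}. In particular, CG reaches the solution after some number $m\le q$ of steps. We put $v_n=v_m$ for $n>m$.

\begin{lemma}\label{lem:cg}
If $\mu I\preceq H\preceq l_gI$, then $\|v_N-H^{-1}b\|\le\beta\,\|v_0-H^{-1}b\|$.
\end{lemma}
\begin{proof}
Put $x_n=H^{-1}b-v_n=\sum_{n\le j<m}\eta_jp_j$, and let $n<m$. The vectors $p_n$, $p_n-r_n$, $x_n$ and $x_{n+1}$ are nonnegative combinations of the orthogonal residuals, so their inner products are nonnegative. Since $r_n=Hx_n$,
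\[
\|x_n\|^2-\|x_{n+1}\|^2=\eta_n\,p_n^\top(x_n+x_{n+1})\ge\eta_n\,r_n^\top x_n\ge\eta_n\mu\|x_n\|^2 .
\]
Also $r_n-p_n$ is $H$-orthogonal to $p_n$, so $p_n^\top Hp_n\le r_n^\top Hr_n\le l_g\|r_n\|^2$. Thus $\eta_n\ge1/l_g$ and $\|x_{n+1}\|^2\le(1-1/\kappa)\|x_n\|^2$.
\end{proof}

The third lemma is all that we use about the inner computation.

\begin{lemma}\label{lem:con}
For all $\tau$, $\theta$ and $z$, we have $\|S_\tau(\theta,z)-z_\tau^*(\theta)\|_w\le\rho\,\|z-z_\tau^*(\theta)\|_w$.
\end{lemma}
\begin{proof}
A gradient step fixes $\phi^*$, and its derivative $I-\lambda_\phi H_\tau$ has norm at most $1-\gamma$. Hence $\|\phi^+-\phi^*\|\le\alpha\|\phi-\phi^*\|$. The linear system has solution $\bar v=V_\tau(\theta,\phi^+)$, which is within $c\|\phi^+-\phi^*\|$ of $v^*$. By Lemma~\ref{lem:cg},
\[
\|v^+-v^*\|\le\beta\|v-\bar v\|+\|\bar v-v^*\|\le\beta\|v-v^*\|+2c\|\phi^+-\phi^*\| .
\]
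Add $w\|\phi^+-\phi^*\|$ to both sides and use $w+2c=(1+\gamma)w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
\begin{proof}
Put $\delta=1-\bar\rho$ and $\bar\lambda=\delta/(4L^2)$, and define
\[
e_t=\max_i\big\|z_{i,t}-z^*_{\tau_{i,t}}(\theta_t)\big\|_{L^2},\qquad s_t=\|d_t\|_{L^2}.
\]

\emph{Step 1: the hypergradient error.} Given $\theta_t$, the average $\frac1B\sum_i\nabla F_{\tau_{i,t}}(\theta_t)$ has mean $\nabla F(\theta_t)$ and variance at most $L^2/B$. By Lemmas~\ref{lem:reg}(iii) and~\ref{lem:con}, its $L^2$ distance from $d_t$ is at most $L\rho e_t$. Therefore
\begin{equation}\label{err}
\|d_t-\nabla F(\theta_t)\|_{L^2}\le L\rho\,e_t+L/\sqrt B .
\end{equation}

\emph{Step 2: the recursion.} Fix $\theta$, and let $\bar\phi$ minimize $g(\theta,\cdot)$. Strong convexity gives $\mu\|\phi_\tau^*(\theta)-\bar\phi\|\le\|\nabla_\phi g_\tau(\theta,\bar\phi)\|$. By Assumption~\ref{a3} and Lemma~\ref{lem:reg}(i), for $\tau\sim\cP$,
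\begin{equation}\label{spread}
\|z_\tau^*(\theta)-(\bar\phi,0)\|_{L^2}\le w\sigma/\mu+c=:D/2 .
\end{equation}
Now let $\tau=\tau_{i,t}$ and $\tau'=\tau_{i,t+1}$, and split
\[
z_{i,t+1}-z_{\tau'}^*(\theta_{t+1})=\big[z_{i,t+1}-z_\tau^*(\theta_t)\big]+\big[z_\tau^*(\theta_t)-z_{\tau'}^*(\theta_t)\big]+\big[z_{\tau'}^*(\theta_t)-z_{\tau'}^*(\theta_{t+1})\big].
\]
Lemma~\ref{lem:con} bounds the first bracket. Both tasks are independent of $\theta_t$, so \eqref{spread} bounds the second. Lemma~\ref{lem:reg}(ii) bounds the third. Thus
\begin{equation}\label{rec}
e_{t+1}\le(1-\delta)e_t+D+L\lambda s_t .
\end{equation}
By Lemma~\ref{lem:reg}, \eqref{spread} at $\theta=0$, and the initial moment bounds, $\Delta$ and $e_0$ are bounded independently of $B$. By \eqref{err}, \eqref{rec} and induction, all $e_t$ and $s_t$ are finite. Let $e$ and $s$ be their root mean squares over $0\le t<T$. The triangle inequality in $\R^T$ turns \eqref{rec} into $e\le e_0/\sqrt T+(1-\delta)e+D+L\lambda s$, that is,
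\begin{equation}\label{sum}
\delta e\le e_0/\sqrt T+D+L\lambda s .
\end{equation}

\emph{Step 3: descent.} Smoothness gives $F(\theta_{t+1})\le F(\theta_t)-\lambda\,d_t^\top\nabla F(\theta_t)+\frac{L\lambda^2}2\|d_t\|^2$. Polarizing the inner product gives the familiar form (see, e.g., \citealp{PAGE})
\begin{equation}\label{desc}
\|\nabla F(\theta_t)\|^2+(1-L\lambda)\|d_t\|^2\le\frac2\lambda\big(F(\theta_t)-F(\theta_{t+1})\big)+\|d_t-\nabla F(\theta_t)\|^2 .
\end{equation}
Take expectations, average over $t<T$, and insert \eqref{err} and \eqref{sum}. As $L\lambda\le1/2$,
\begin{equation}\label{final}
\frac1T\sum_{t<T}\E\|\nabla F(\theta_t)\|^2+\frac{s^2}2\le\frac{2\Delta}{\lambda T}+\frac{2L^2}B+\frac{6L^2\rho^2}{\delta^2}\Big(\frac{e_0^2}T+D^2+L^2\lambda^2s^2\Big).
\end{equation}
Since $\lambda\le\bar\lambda$, the coefficient of $s^2$ on the right is at most $3/8$. We may therefore drop both terms in $s^2$, which proves the bound. Finally, $\rho\le\max\{2\exp(-\gamma K),\exp(-N/(2\kappa))\}$, and this is at most $B^{-1/2}$ when $K\ge K_0$ and $N\ge N_0$.
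\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Take $\lambda=\bar\lambda$, take $T$ and $B$ to be large constant multiples of $1/\epsilon$, and put $K=\lceil K_0\rceil$ and $N=\lceil N_0\rceil$. Each of the $TB$ sampled tasks costs $\mathcal{O}(K+N)$ evaluations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}
\begin{proof}
Let $\pi>0$ be the smallest task probability, and redefine
\[
e_t^2=\sum_\tau\cP(\tau)\,\E\|z_{\tau,t}-z_\tau^*(\theta_t)\|_w^2,\qquad 1-\delta=\sqrt{1-\pi(1-\bar\rho^2)} .
\]
The batch is independent of $\theta_t$ and of the stored states, so \eqref{err} still holds. Given the past, each state is updated with probability at least $\pi$. Lemma~\ref{lem:con} then gives
\[
\sum_\tau\cP(\tau)\,\E\|z_{\tau,t+1}-z_\tau^*(\theta_t)\|_w^2\le(1-\delta)^2e_t^2 .
\]
Replacing $\theta_t$ by $\theta_{t+1}$ increases the square root of the left side by at most $L\lambda s_t$. So \eqref{rec} holds with $D=0$. Hence \eqref{sum} and \eqref{final} hold with $D=0$ for $\lambda\le\bar\lambda=\delta/(4L^2)$, which proves the first assertion. In the deterministic version we may replace $\pi$ by $1$, and \eqref{err} holds without the sampling term $L/\sqrt B$.
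\end{proof}

\section{Proofs for the Counterexamples}\label{app:ex}
In both examples $H_\tau=1$ and $J_\tau=0$, so $G_\tau=\partial_\theta f_\tau$ and CG has no effect on $\theta_t$. The gradient steps give $\phi^+=\alpha\phi+(1-\alpha)\tau$. All task parameters therefore stay in $[-1,1]$, and
\begin{equation}\label{inner}
1-\tau\phi^+=\alpha(1-\tau\phi).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop1}]
The first and second derivatives of $f_\tau$ are bounded, and $F(\theta)=-\cos\theta$ is bounded and nonconvex. So all the assumptions hold. Put $\widetilde F(\theta)=-\cos\theta+\alpha\sin\theta$. By \eqref{inner},
\[
d_t=\widetilde F'(\theta_t)-\alpha\,\xi_t\cos\theta_t,\qquad \xi_t=\frac1B\sum_i\tau_{i,t}\phi_{i,t},
\]
where $\phi_{i,t}$ is the first component of $z_{i,t}$. The signs $\tau_{i,t}$ are independent of each other and of the past, so $\E\xi_t^2\le1/B\le1/4$. Both $|\widetilde F|$ and $|\widetilde F''|$ are at most $\sqrt2$. Applying \eqref{desc} to $\widetilde F$, with $\sqrt2$ in place of $L$, gives
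\[
\frac1T\sum_{t<T}\E\widetilde F'(\theta_t)^2\le\frac6{\lambda T}+\frac{\alpha^2}4 .
\]
At every point, $\alpha^2=\alpha^2(F')^2+(\widetilde F'-F')^2\le3(F')^2+2(\widetilde F')^2$. Hence
\[
\frac1T\sum_{t<T}\E F'(\theta_t)^2\ge\frac{\alpha^2}6-\frac4{\lambda T}.
\]
Finally, $\kappa=1$ gives $\rho=(1+\gamma)\alpha\le2\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
The averaged losses are $\E_\tau f_\tau=0$ and $\E_\tau g_\tau=(\phi^2+1)/2$. The gradients $\nabla f_\tau$ are bounded, and $F=h$ is bounded and nonconvex. So the original assumptions hold. By \eqref{inner}, $\tau\phi^+\ge1-2\alpha\ge1/2$, and thus $\tau\psi(\phi^+)=1$. Hence $d_t=h'(\theta_t)$ in either version, whatever $B$, $K$ and $N$ are.

The numbers $x_t=|\theta_t|$ stay in $[0,1]$ and satisfy
\[
F'(\theta_t)^2=x_t,\qquad x_{t+1}=\big|x_t-\lambda\sqrt{x_t}\big| .
\]
This map is finite-to-one, so only countably many initial values ever reach $0$. Almost surely, then, every $x_t$ is positive. Since $x_{t+1}\ge x_t$ whenever $x_t\le\lambda^2/4$, such a sequence cannot tend to $0$. Therefore $\sum_tF'(\theta_t)^2=\infty$ almost surely.
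\end{proof}

\end{document}
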